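\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\done}{\hfill\rule{0.08in}{0.08in}\medskip}
\begin{document}

\title{A Time-Uniform Mean-Field Limit and Its Heavy-Traffic Threshold in a Retrial Supermarket Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the retrial supermarket model of Li, Wang, Lui and Wang, each of $N$ exponential servers has its own orbit, a primary customer probes $d_1$ random servers, and a retrial customer probes $d_2$. Those authors stated a mean-field limit on bounded time intervals, at a fixed load $\rho<1$ and without a rate. Their limiting equations differ from the drift of the model, so we first correct them.

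Fix the service rate, the retrial rate and $d_1,d_2\geq1$. Suppose that $N\geq(1-\rho)^{-2}$ and that the initial orbit sizes are $O(1/(1-\rho))$ in a third-moment sense. We prove that the expected $\ell^1$ distance between the fraction vector and the solution of the corrected equations is $O\big(1/((1-\rho)\sqrt N)\big)$, uniformly in time and in the load. For $\rho\geq1/2$ we prove a matching lower bound in equilibrium. Hence the expected $\ell^1$ distance between the stationary fraction vector and the fixed point tends to zero if and only if $N(1-\rho)^2\to\infty$. From arbitrary initial states we obtain the rate $N^{-1/2}$ on bounded time intervals in a weaker metric. We also show that the fixed point is unique and has an explicit mean orbit size.
\end{abstract}

\section{Introduction}

A customer who finds no free server may try again later instead of waiting in line. Such retrial queues are treated in the books of Falin and Templeton \cite{FT} and Artalejo and G\'omez-Corral \cite{AG}. A customer may also probe several servers and take the best one. This gives the supermarket model, whose mean-field limit is due to Vvedenskaya et al \cite{VDK} and Mitzenmacher \cite{Mit}, and whose propagation of chaos is due to Graham \cite{Gra}.

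Li, Wang, Lui and Wang \cite{LWLW} combined the two mechanisms. Their main result \cite[Theorem 4]{LWLW} states that, at a fixed load $\rho<1$, the semigroup of the $N$-server system converges on bounded time intervals to the flow of an infinite system of differential equations. It gives no rate, the Lipschitz estimate behind it needs $d_2\geq2$, and the interchange of the limits $N\to\infty$ and $t\to\infty$ is asserted without proof. Moreover, the equations are not the drift of the model described there, as Remark \ref{rem:source} shows.

Quantitative results are available for other models. For the ordinary supermarket model, Luczak and McDiarmid \cite{LM} proved time-uniform chaos at a fixed load, Ying \cite{Ying} and Hairi et al \cite{HLY} bounded the stationary error in parts of the heavy-traffic regime, and Kalimulina \cite{Kal} identified a random limit at $1-\rho=1/N$. Gast \cite{Gast} and Cohen and Huffman \cite{CH} obtained weak errors of order $1/N$ under smoothness and exponential stability assumptions, the latter uniformly in time for finitely many particle states. Barbour and Luczak \cite{BL} treated countably many states on bounded time intervals. Among systems with retrials, Dimitriou \cite{Dim} analyzed joining the shortest orbit at a single server, and Cuesta et al \cite{CJPB} proved a mean-field limit for a loss system with immediate retrials and no orbit. We know of no rate, time-uniform limit or heavy-traffic estimate for the model of \cite{LWLW}. Its state space is infinite, its retrial rates are unbounded, and its stability degenerates as $\rho\to1$.

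This paper makes three contributions. First, we derive the correct mean-field equations for all $d_1,d_2\geq1$, and prove for them the conclusion of \cite[Theorem 4]{LWLW}, together with a rate (Theorem \ref{th:all}). Second, and mainly, we prove in Theorem \ref{th:main} that the fraction vector $\bU$ and the mean-field solution $\bu$ satisfy
\[
\sup_{t\geq0}E\|\bU(t)-\bu(t)\|_{\ell^1}\leq\frac{A}{(1-\rho)\sqrt N},
\]
with $A$ independent of $N$ and $\rho$. This requires $N\geq(1-\rho)^{-2}$ and the moment condition (H) of Section 5 on the initial orbits. Third, for $\rho\geq1/2$ the bound is attained in equilibrium up to a constant (Theorem \ref{th:sharp}). Thus the fixed point approximates the stationary system in expected $\ell^1$ distance exactly when $N(1-\rho)^2\to\infty$.

The proofs start from the observation that the number of busy servers and the total orbit size form a Markov chain by themselves. We then use several known ideas. Comparing a Markov process with a flow through the derivatives of the flow is the Alekseev--Gr\"obner method, which also underlies \cite{Ying,Gast,CH}. The use of $\ell^1$ estimates for tail fractions goes back to \cite{Mit}. Smoothing a contracting norm by a generalized Moreau envelope is taken from Chen et al \cite{CMSS}, and removing a fast variable by a corrector is the perturbed test function method; see \cite{EK}. The new step is a smoothing that weights changes of orbit size and changes of server status differently, so that no power of $1-\rho$ is lost.

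Section 2 defines the model and proves its stability. Section 3 derives the mean-field equations, and Section 4 shows that they are well posed. Section 5 proves the upper bounds. Section 6 treats the fixed point and the lower bound, and Section 7 lists what remains open.

\section{The Retrial Supermarket Model}

This section recalls the model of \cite[Section 2.1]{LWLW} and fixes the notation.

\subsection{Description of the model}

There are $N$ servers, each with an unbounded orbit and no waiting room. Service times are exponential with rate $\mu$. Primary customers arrive as a Poisson process of rate $N\lambda$, and each probes $d_1\geq1$ servers, sampled independently and uniformly. If some probed server is idle, the customer starts service at an idle probed server with the smallest orbit. Otherwise it joins a smallest probed orbit.

Each customer in an orbit retries at rate $\theta$ and probes $d_2\geq1$ servers, again sampled independently and uniformly. If one of them is idle, the customer leaves its orbit and starts service by the same rule. Otherwise nothing changes. Ties are broken uniformly, and a customer is counted in its orbit while it probes.

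We assume $0<\rho=\lambda/\mu<1$ and put
\[
\eps=1-\rho,\qquad \eta=N^{-1/2}.
\]
The letter $A$ denotes positive constants that may change from one occurrence to the next. They depend only on $\mu,\theta,d_1,d_2$, on the order of a moment when one is taken, and on the number $L$ when Condition (H) below is assumed. They never depend on $\lambda$, $N$, $t$ or the initial state. We write $f\lesssim g$ for $f\leq Ag$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The $\ell^1$ norm of a sequence is $\|\cdot\|$, and the $L^p$ norm of a random variable is $|\cdot|_p$.

\subsection{The fraction vector}

Let $q_i$ be the size of orbit $i$. Let $W_k$ and $V_k$ be the fractions of servers that have at least $k$ customers in orbit and are, respectively, busy and idle. The fraction vector $\bU=(W_k,V_k)_{k\geq0}$ is a Markov process. It takes values in the set $\Omega$ of pairs $\bu=(w,v)$ of nonnegative nonincreasing sequences with $w_0+v_0=1$ and $\sum_kk^r(w_k+v_k)<\infty$ for every $r$. For $\bu\in\Omega$ we write
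\[
u_k=w_k+v_k,\quad p_k=u_k-u_{k+1},\quad b=w_0,\quad j=1-b,\quad m=\sum_{k\geq1}u_k,\quad c=\theta(1-b^{d_2}).
\]
The capitals $U_k,B,J,M,C$ denote the same functions of $\bU$. Thus $M$ is the mean orbit size, $C$ is the rate of successful retrials per customer, and $\theta J\leq C\leq\theta d_2J$. The distance $\|\bU-\bu\|$ dominates $|B-b|+|M-m|$, the Wasserstein distance between the two laws of the orbit size, and the total variation distance between the two laws of the server state.

We write $\cL$ for the generator, plus $\partial_t$ when it acts on a function of time. On a bounded time interval the number of customers grows by at most a Poisson variable. This justifies Dynkin's formula for all the functions used below.

\begin{Lem}\label{lem:stable}
The system is ergodic, and
\[
\sup_{t\geq0}Ee^{\eps M(t)/16}\lesssim e^{\eps M(0)/16}.
\]
In particular, $M$ has finite moments of all orders in equilibrium.
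\end{Lem}

\pf Put $\vartheta=\eps/16$ and $Y=M+(1-\eps/2)B$. An arrival raises $Y$ by at most $1/N$. A service completion lowers it by $(1-\eps/2)/N$, and a successful retrial by $\eps/(2N)$. We use $e^z-1\leq z+z^2$ for the first two jumps and $e^{-z}-1\leq-z/2$ for the third. This gives
\[
\frac{\cL e^{\vartheta Y}}{\vartheta e^{\vartheta Y}}
\leq\lambda-\Big(1-\frac\eps2\Big)\mu B+2\mu\vartheta-\frac{\eps CM}4
\leq-\frac{\mu\eps}4+J\Big(\mu-\frac{\eps\theta M}4\Big).
\]
Where the last bracket is positive, $e^{\vartheta Y}$ is at most a constant $A_0$. Hence
\[
\cL e^{\vartheta Y}\leq-\tfrac14\vartheta\mu\eps\, e^{\vartheta Y}+A_0\vartheta\mu J.
\]
The chain is irreducible, so Foster's criterion gives ergodicity. Since $\cL(B+M)=\mu(J-\eps)$, the function $Z=e^{\vartheta Y}-A_0\vartheta(B+M)$ satisfies $\cL Z\leq-\frac14\vartheta\mu\eps(Z-4A_0)$. Thus $EZ(t)\leq\max\{Z(0),4A_0\}$. Finally, $B+M\leq2Y$ gives $e^{\vartheta Y}\leq2Z+A$. \done

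\section{The Mean-Field Equations}

In this section we compute the drift of $\bU$ and study the closed pair of equations satisfied by $(b,m)$.

\subsection{Computation of the drift}

Define $(\cD w)_k=k(w_{k+1}-w_k)$ and
\[
G(b,m,v)=\lambda\big[(b+v)^{d_1}-b^{d_1}\big]+\theta m\big[(b+v)^{d_2}-b^{d_2}\big].
\]
Fix $k\geq1$.

\textbf{Case one (Blocked arrivals).} All $d_1$ probes are busy and the smallest probed orbit has size $k-1$ with probability $W_{k-1}^{d_1}-W_k^{d_1}$. In that event $W_k$ increases by $1/N$.

\textbf{Case two (Starts of service).} With $d$ probes, service starts at a server with at least $k$ customers in orbit exactly when every probe is either busy or counted in $V_k$, and not all probes are busy. This has probability $(B+V_k)^d-B^d$. Retrials occur at total rate $N\theta M$. So mass $1/N$ moves from $V_k$ to $W_k$ at rate $NG(B,M,V_k)$.

\textbf{Case three (Exits from orbits).} Every orbiting customer leaves at rate $C$, whatever the status of its own server. This contributes $C(\cD W)_k$ and $C(\cD V)_k$.

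\textbf{Case four (Service completions).} Mass $1/N$ moves from $W_k$ to $V_k$ at rate $N\mu W_k$.

\textbf{Case five (A customer enters its own server).} The changes in Cases two and three add up, unless the selected server owns the orbit that the customer leaves. If this orbit has size $k$, the true change of $(W_k,V_k)$ is their sum plus $(-1,1)/N$. For each idle server with $k$ customers in orbit, this happens at rate at most $\theta kd_2/N$.

\medskip
Therefore $\cL W_k=F^W_k(\bU)-\chi_k$ and $\cL V_k=F^I_k(\bU)+\chi_k$, where
\begin{align*}
F^W_k(\bu)&=\lambda(w_{k-1}^{d_1}-w_k^{d_1})-\mu w_k+G(b,m,v_k)+c(\cD w)_k,\\
F^I_k(\bu)&=\mu w_k-G(b,m,v_k)+c(\cD v)_k,
\end{align*}
and
\begin{equation}\label{eq:chi}
0\leq\chi_k\leq\theta d_2k(V_k-V_{k+1})/N,\qquad\|\chi\|\lesssim M/N.
\end{equation}
The mean-field equations are
\begin{equation}\label{eq:ode}
w_k'=F^W_k(\bu),\quad v_k'=F^I_k(\bu)\quad(k\geq1),\qquad w_0'=-v_0'=G(b,m,j)-\mu b.
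\end{equation}
By a solution we mean one with values in $\Omega$ whose moments are locally bounded in time. Summing over $k$ gives the planar system
\begin{equation}\label{eq:planar}
b'=\lambda(1-b^{d_1})+cm-\mu b,\qquad m'=\lambda b^{d_1}-cm.
\end{equation}
The pair $(B,M)$ is itself a Markov chain, and its drift is exactly the right side of (\ref{eq:planar}).

\begin{Rem}\label{rem:source}
Equations (\ref{eq:ode}) differ from equations (31)--(34) of \cite{LWLW} for all $d_1,d_2$. Let half of the servers be busy with one customer in orbit, and let the others be idle with empty orbits. The equations of \cite{LWLW} give $b'(0)=(\lambda-\mu)/2$. Equation (\ref{eq:planar}) gives the strictly larger value
\[
\lambda(1-2^{-d_1})+\theta(1-2^{-d_2})/2-\mu/2.
\]
By Lemma \ref{lem:agg}(a) below, $B(t)$ converges to the solution of (\ref{eq:planar}). So \cite[Theorem 4]{LWLW} fails for the stated model unless its equations are replaced. For $d_1=d_2=1$, those equations describe a different system, in which each customer retries only at its own server.
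\end{Rem}

\subsection{Bounds for the planar system}

Let $\varphi_t$ be the flow of (\ref{eq:planar}) on the invariant set $[0,1]\times[0,\infty)$. Along a trajectory we put
\[
\gamma=j+\frac1{1+m},\qquad\Lambda=(1+m)\gamma=1+(1+m)j,\qquad K_0=m(0)+\frac1\eps.
\]
Since $-\theta m\leq m'\leq\mu$, the quantity $1+m$ changes by a bounded factor on any time interval of length one.

\begin{Lem}\label{lem:planar}
Every trajectory of (\ref{eq:planar}) has the following properties.

(a) $1+m(t)\lesssim K_0$.

(b) $\int_0^t\Lambda\lesssim1+t$. For $t\geq1/2$ we have $j\asymp\gamma\asymp(1+m)^{-1}$ and $\Lambda\asymp1$.

(c) $(1+m(t))^2\gtrsim\min\{1+t,\eps^{-2}\}$.

(d) With $\nu=1/(AK_0^2)$, the first and second derivatives of $\varphi_t$ at the initial point are $O(e^{-\nu t})$.
\end{Lem}

\pf (a) We have $(m+(1-\eps/2)b)'\leq-\mu\eps/2+j(\mu-\eps\theta m/2)$, which is negative when $m\geq2\mu/(\theta\eps)$.

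(b) By (\ref{eq:planar}),
\[
\mu-A(1+m)j\leq j'\leq\mu-(1+m)j/A.
\]
Integrating the right inequality gives the first claim. Solving both inequalities on $[t-1/2,t]$ gives
\[
\frac1{1+m(t)}\lesssim j(t)\lesssim e^{-(1+m(t))/A}+\frac1{1+m(t)},
\]
which proves the second.

(c) The function $h=1+b+m$ satisfies $h'=\mu(j-\eps)$. By (b), $(h^2)'\geq2\mu(1/A-\eps h)$ for $t\geq1/2$. So $h^2$ grows at a rate bounded below whenever $h\leq1/(2A\eps)$. Also $h\geq1$.

(d) The first variation $(\hat x,\hat y)$, with $|\hat x(0)|+|\hat y(0)|\leq1$, solves
\begin{equation}\label{eq:var}
\hat x'=-(\mu+\bar a)\hat x+c\hat y,\qquad\hat y'=\bar a\hat x-c\hat y,
\end{equation}
where $\bar a=\lambda d_1b^{d_1-1}+\theta d_2mb^{d_2-1}\lesssim K_0$. Choose $\beta\asymp1/K_0$ with $\beta\leq1/4$ and $\beta\bar a\leq\mu/4$. Then $\ell=(1-\beta)|\hat x|+|\hat y|$ satisfies, almost everywhere,
\[
\ell'\leq-\tfrac\mu2|\hat x|-\beta c|\hat y|\leq-\tfrac\mu4|\hat x|-\nu\ell\,1_{\{t\geq1/2\}},
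\]
because $c\gtrsim1/K_0$ for $t\geq1/2$. Hence the propagator of (\ref{eq:var}) from time $r$ to time $t$ is $O(e^{-\nu(t-r)})$, and $\int_0^\infty e^{\nu r}|\hat x|\,dr\lesssim1$.

The second variation solves (\ref{eq:var}) with zero initial value and a source of size $O((1+m)\hat x^2+|\hat x\hat y|)$. It therefore suffices to prove
\[
\int_0^\infty e^{\nu r}(1+m)\hat x^2\,dr\lesssim1.
\]
Considering $b\geq1/2$ and $b<1/2$ separately gives $1+m\lesssim\mu+\bar a+\Lambda$. The term with $\Lambda$ is bounded by (b) and the integral estimate for $|\hat x|$. For the other term, insert $(\mu+\bar a)\hat x^2=-(\hat x^2)'/2+c\hat x\hat y$, integrate by parts, and use the same estimate. \done

\section{Solutions of the Mean-Field Equations}

This section gives an exact formula for the difference of the drifts at two points. It yields uniqueness here and is the starting point of Section 5.

Let $\bU$ and $\bu$ be any two points of $\Omega$. Put
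\[
x=B-b,\qquad y=M-m,\qquad\delta_k=(\delta^W_k,\delta^I_k)=(W_k-w_k,V_k-v_k)\quad(k\geq1).
\]
Let $D_d(r,s)=\sum_{i=0}^{d-1}r^is^{d-1-i}$ and $a_k=D_{d_1}(W_k,w_k)$. Then $d_1\geq a_0\geq a_1\geq\cdots\geq0$, and $C-c=-\theta D_{d_2}(B,b)x$. The difference of the drifts of $B$ and $b$ has the two forms
\begin{equation}\label{eq:x}
-(\mu+\lambda a_0)x+(C-c)m+Cy=-\alpha x+cy,
\end{equation}
where $\alpha=\mu+\lambda a_0+\theta MD_{d_2}(B,b)\geq\mu+\theta Mb^{d_2-1}$.

Let $g_k$ be the slope of the convex function $G(B,M,\cdot)$ between $v_k$ and $V_k$, or its derivative if these coincide. Let $f_k=G(B,M,v_k)-G(b,m,v_k)$. Then
\begin{equation}\label{eq:fg}
g_k\geq\theta MB^{d_2-1},\qquad|f_k|\lesssim v_k\big(|y|+(1+m)|x|\big).
\end{equation}
For a sequence $z=(z^W_k,z^I_k)_{k\geq1}$, with $z_0^W=0$, define
\begin{align*}
(\cA z)^W_k&=\lambda(a_{k-1}z^W_{k-1}-a_kz^W_k)-\mu z^W_k+g_kz^I_k+C(\cD z^W)_k,\\
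(\cA z)^I_k&=\mu z^W_k-g_kz^I_k+C(\cD z^I)_k.
\end{align*}
If $\mathbf e$ is the unit vector in the coordinate $(W,1)$, then
\begin{equation}\label{eq:diff}
F(\bU)-F(\bu)=\cA\delta+(f,-f)+(C-c)(\cD w,\cD v)+\lambda a_0x\mathbf e.
\end{equation}

For a sequence $\sigma_k=(\sigma^W_k,\sigma^I_k)\in[-1,1]^2$ we always write $s_k=\sigma_k^W$ and $\tau_k=\sigma^I_k-\sigma^W_k$. If $\sum_kk|z_k|<\infty$, summation by parts gives
\begin{equation}\label{eq:pair}
\langle\sigma,\cA z\rangle=\sum_{k\geq1}\Big[\lambda a_kz^W_k(s_{k+1}-s_k)+(\mu z^W_k-g_kz^I_k)\tau_k+Cz_k\cdot\big((k-1)\sigma_{k-1}-k\sigma_k\big)\Big].
\end{equation}
If $\sigma$ equals the sign of $z$ on every nonzero entry of $z$, the first two terms are nonpositive, and
\begin{equation}\label{eq:l1}
\langle\sigma,\cA z\rangle\leq-C\|z\|.
\end{equation}

\begin{The}\label{th:wp}
For all $d_1,d_2\geq1$ and every initial point in $\Omega$, the system (\ref{eq:ode}) has a unique global solution. Any two solutions $\bU$ and $\bu$ satisfy, for almost every $t$,
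\begin{equation}\label{eq:stab}
\frac{d}{dt}\|\delta\|\leq-C\|\delta\|+A(1+m)^2(|x|+|y|).
\end{equation}
\end{The}

\pf Keep the equations with $k\leq n$ and set all higher coordinates to zero. In terms of the masses $w_k-w_{k+1}$ and $v_k-v_{k+1}$, this is a polynomial system in which every outflow vanishes with the mass that it leaves. Hence it preserves the probability simplex and has a global solution. The upward rate per unit mass is at most $\lambda d_1$, so every moment is locally bounded, uniformly in $n$. The Arzel\`a--Ascoli theorem gives a coordinatewise limit along a subsequence. The moment bounds make $m$ converge as well, so the limit solves (\ref{eq:ode}).

Inequality (\ref{eq:stab}) follows from (\ref{eq:fg}), (\ref{eq:diff}) and (\ref{eq:l1}), since $\|\cD w\|+\|\cD v\|=m$. If two solutions have the same initial point, then $x=y=0$ by uniqueness for (\ref{eq:planar}), and then $\delta=0$. \done

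\section{Propagation of Chaos}

In this section $\bU(t)$ is the $N$-server process with a deterministic initial state, and $\bu(t)$ is the solution of (\ref{eq:ode}) with $\bu(0)=\bU(0)$. We use the notation of Section 4 for this pair. The time-uniform results assume the following, for a fixed $L\geq1$.

\medskip\noindent\textbf{Condition (H).} With $K=L/(1-\rho)$,
\[
N\geq(1-\rho)^{-2}\qquad\text{and}\qquad\frac1N\sum_{i=1}^N(q_i(0)-K)_+^3\leq K^2.
\]

The second inequality holds if all initial orbits have size at most $K$, or if their empirical third moment is at most $K^2$. It implies $M(0)\leq2K$. So (H) and Lemmas \ref{lem:stable} and \ref{lem:planar} give
\begin{equation}\label{eq:scales}
1+m\lesssim K\lesssim\sqrt N,\qquad|M|_p\lesssim K,\qquad\gamma\gtrsim1/K\gtrsim\eta.
\end{equation}
Under (H), call an event \emph{negligible} if its probability is $O(N^{-p})$ for every $p$. By (\ref{eq:scales}) and the Cauchy--Schwarz inequality, a variable bounded by a polynomial in $N$ and $M$ has expectation $O(N^{-p})$ on such an event, for every $p$. Since $q_i\leq NM$, this applies to all the functions and drifts below.

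\subsection{Fluctuations of the busy fraction and of the orbits}

\begin{Lem}\label{lem:agg}
Let $p\geq2$.

(a) For every $N$ and every initial state, $|x(t)|_p+|y(t)|_p\lesssim(1+t)\eta$.

(b) Under (H), $|y(t)|_p\lesssim(1+m(t))\eta$ and $|x(t)|_p\lesssim\eta$ for all $t$. For $t\geq1$ we also have $|x(t)|_p\lesssim\eta(1+m(t))^{-1/2}$.
\end{Lem}

\pf Let $X=(B,M)$, and let $\mathcal M$ be its martingale part. Following $\varphi_{t-s}(X_s)$ from $s=0$ to $s=t$ gives
\[
X_t-\varphi_t(X_0)=\int_0^t\nabla\varphi_{t-s}(X_{s-})\,d\mathcal M_s+\sum_{s\leq t}R_s,
\]
where the sum is over jump times and $R_s$ is the second-order Taylor remainder at a jump. Put
\[
\Theta=\frac1N\sum_{s\leq t}\exp\Big(-\frac{t-s}{A(M(s-)+1/\eps)^2}\Big).
\]
By Lemma \ref{lem:planar}(d), both $\sum|R_s|$ and the quadratic variation of the integral are $O(\Theta/N)$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:bdg}
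|x(t)|_p+|y(t)|_p\lesssim(|\Theta|_p/N)^{1/2}+|\Theta|_p/N.
\end{equation}

For integers $0\leq n\leq t$, let $t_n=(t-n-1)_+$, and let $NZ_n$ be the number of jumps in $(t_n,t-n]$. The numbers of arrivals and of service completions in this interval are each dominated by a Poisson variable of mean $\mu N$. The number of successful retrials is at most $N$ plus the number of completions. Thus $|Z_n|_p\lesssim1$, so $|\Theta|_p\lesssim1+t$. This proves (a).

Now assume (H). On the $n$th interval we have $M\leq M(t_n)+Z_n$. By $e^{-z}\leq z^{-2}$, (\ref{eq:scales}) and H\"older's inequality, this interval contributes $O(\min\{1,K^4/n^2\})$ to $|\Theta|_p$. Hence $|\Theta|_p\lesssim\min\{1+t,K^2\}\lesssim N$. By (\ref{eq:bdg}) and Lemma \ref{lem:planar}(c),
\begin{equation}\label{eq:xy}
|x|_p+|y|_p\lesssim(1+m)\eta.
\end{equation}
In particular, the event $|y|>(1+m)/2$ is negligible.

By (a), it remains to bound $x(t)$ for $t\geq1$. Let $p$ be even, and put $h=1+m(t)$ and $\varsigma=(hN)^{-1/2}\gtrsim1/N$. By (\ref{eq:x}) and Taylor's formula,
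\[
\cL x^p\leq-p\alpha x^p+pc|y||x|^{p-1}+A(1+CM)\big(|x|^{p-2}N^{-1}+N^{1-p}\big).
\]
Consider times in $[t-1/2,t]$, and suppose that $|y|\leq(1+m)/2$. Lemma \ref{lem:planar}(b) gives $c\lesssim1/h$ and $CM\lesssim1+h|x|$. It also gives $\alpha\gtrsim h$, because $b\geq1/2$ when $m$ is large. The last term above is then at most $Ah\sum_{i=1}^p|x|^{p-i}\varsigma^i$. Young's inequality yields
\[
\cL x^p\leq-hx^p/A+Ah\big(\varsigma^p+(|y|/h^2)^p\big).
\]
By (\ref{eq:xy}), $|y|_p/h^2\lesssim\varsigma$. We take expectations, discard the negligible event, and integrate over $[t-1/2,t]$. The result is $Ex(t)^p\lesssim e^{-h/A}(h\eta)^p+\varsigma^p\lesssim\varsigma^p$. \done

Assume (H). Let $\cG_t$ be the event that $|y|\leq(1+m)/2$ and, if $t\geq1$, also $|x|\leq j/4$. Its complement is negligible by Lemma \ref{lem:agg}(b), since $|x|_p/j\lesssim N^{-1/4}$ for $t\geq1$. On $\cG_t$ we have $1+M\asymp1+m$. For $t\geq1$, Lemma \ref{lem:planar}(b) and (\ref{eq:fg}) also give
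\begin{equation}\label{eq:good}
C\gtrsim\gamma\qquad\text{and}\qquad\mu+g_k\gtrsim1+m\qquad\text{on }\cG_t,
\end{equation}
because $B\geq1/2$ there when $m$ is large. For all $t$ we have $|J|_p\leq j+|x|_p\lesssim\gamma$.

The next lemma controls the large orbits. Put $\kappa_k=(1+k/K)^2$.

\begin{Lem}\label{lem:tail}
Under (H) there is a function $T\geq0$ of the state, with $T\leq N^2M^3$ and $\sup_tET(t)\lesssim1$, such that
\begin{equation}\label{eq:rmom}
\frac1N\sum_i\kappa_{q_i+1}\lesssim1+T,\quad\frac1N\sum_iq_i\kappa_{q_i}\lesssim M+T,\quad\frac1N\sum_{i\ \mathrm{idle}}q_i\kappa_{q_i}\lesssim JK+T.
\end{equation}
The mean-field solution satisfies
\begin{equation}\label{eq:dmom}
\sum_{k\geq1}k\kappa_kp_k\lesssim1+m,\qquad\sum_{k\geq1}\kappa_kv_k\lesssim\gamma K.
\end{equation}
\end{Lem}

\pf Let $K_1=\lceil A_1K\rceil$ with $A_1\geq1$. Put $r_i=(q_i-K_1)_+$ and $T=K^{-2}N^{-1}\sum_ir_i^3$. Orbit $i$ grows at rate at most $\lambda d_1$ and shrinks at rate $Cq_i$, so
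\[
\cL r_i^3\leq\lambda d_1(6r_i^2+1)-C(K_1+r_i)r_i^2.
\]
Since $T(0)\leq1$, Gronwall's inequality bounds $ET$ on $[0,1]$. By (\ref{eq:good}) we can choose $A_1$ so that $CK_1\geq6\mu d_1$ on $\cG_t$ for $t\geq1$. For these $t$ we obtain $(ET)'\leq AK^{-2}-ET/(AK)$, and so $ET\lesssim1$.

The same computation applies to (\ref{eq:ode}), with $c$ in place of $C$. It gives $\sum_k(k-K_1)_+^3p_k\lesssim K^2$. Finally, $\kappa_q\lesssim1$ for $q\leq2K_1$, while $q\kappa_q\lesssim K^{-2}(q-K_1)^3$ for $q>2K_1$. This proves (\ref{eq:rmom}) and (\ref{eq:dmom}). For the last bound we use $\sum_k\kappa_kv_k\leq\sum_qq\kappa_q(v_q-v_{q+1})\lesssim jK+1$. \done

\subsection{A smoothed norm}

Put $\eta_k=\eta/\kappa_k$, so that $\sum_{k\geq1}\eta_k\leq K\eta$. For $\omega>0$ define
\[
P_k(\sigma_k)=\frac{\eta_k}2(s_k^2+\omega\tau_k^2),\qquad
\Psi(z)=\sum_{k\geq1}\ \max_{\sigma_k\in[-1,1]^2}\{\sigma_k\cdot z_k-P_k(\sigma_k)\}.
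\]
Clearly $0\leq\Psi(z)\leq\|z\|$. Taking $\tau_k=0$ gives
\begin{equation}\label{eq:lowPsi}
\|z^W+z^I\|\leq\Psi(z)+K\eta.
\end{equation}
From now on $\sigma$ denotes the unique maximizer. Each summand of $\Psi$ is continuously differentiable, with gradient $\sigma_k$ in $z_k$ and derivative $-\eta_k\tau_k^2/2$ in $\omega$.

\begin{Lem}\label{lem:Psi}
Suppose that $\sum_kk|z_k|<\infty$, and let $h$ be summable. Then
\begin{equation}\label{eq:smooth}
\Psi(z+h)\leq\Psi(z)+\langle\sigma,h\rangle+Q(h),\qquad Q(h)=\sum_{k\geq1}\frac{(h_k^W+h_k^I)^2+(h_k^I)^2/\omega}{2\eta_k},
\end{equation}
and
\begin{equation}\label{eq:contr}
\langle\sigma,\cA z\rangle\leq-C\Psi(z)+\mu d_1\eta+\sum_{k\geq1}\eta_k\Big[\mu|\tau_k|-\Big(\mu+g_k-\frac{\mu d_1\omega}2\Big)\omega\tau_k^2\Big].
\end{equation}
\end{Lem}

\pf At any $\sigma_k'\in[-1,1]^2$, the function being maximized is at most its maximum minus $P_k(\sigma'_k-\sigma_k)$. The $k$th term of $Q$ is the convex conjugate of $P_k$. These two facts give (\ref{eq:smooth}).

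Write $z=\bar z+\tilde z$, where
\[
\bar z_k=\nabla P_k(\sigma_k)=\eta_k(s_k-\omega\tau_k,\ \omega\tau_k),
\]
and put $\bar P_k=P_k(\sigma_k)$. By optimality, $\sigma$ equals the sign of $\tilde z$ on every nonzero entry of $\tilde z$. Since $\sigma_k\cdot\bar z_k=2\bar P_k$, we get $\Psi(z)=\|\tilde z\|+\sum_k\bar P_k$. Moreover $2\bar P_k\leq\sigma_k\cdot z_k$, so $|\bar z_k|$ is at most $|z_k|$ times a constant depending on $\omega$. Thus (\ref{eq:pair}) applies to both $\bar z$ and $\tilde z$.

By (\ref{eq:l1}), $\langle\sigma,\cA\tilde z\rangle\leq-C\|\tilde z\|$. For $\bar z$ we treat the three terms of (\ref{eq:pair}) in turn. First,
\[
(s_k-\omega\tau_k)(s_{k+1}-s_k)\leq\tfrac12(s_{k+1}^2-s_k^2)+\tfrac12\omega^2\tau_k^2.
\]
Since $a_k\eta_k$ is nonincreasing, $\sum_ka_k\eta_k(s_{k+1}^2-s_k^2)\leq d_1\eta$. So the first terms sum to at most $\mu d_1\eta+\frac12\mu d_1\omega^2\sum_k\eta_k\tau_k^2$. The second term equals $\eta_k[\mu s_k\tau_k-(\mu+g_k)\omega\tau_k^2]$. For the third, $\eta_k\leq\eta_{k-1}$ gives $\bar z_k\cdot\sigma_{k-1}\leq\bar P_k+\bar P_{k-1}$ for $k\geq2$. So the third terms sum to at most
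\[
C\sum_k\big[(k-1)(\bar P_k+\bar P_{k-1})-2k\bar P_k\big]=-C\sum_k\bar P_k.
\]
Adding these bounds proves (\ref{eq:contr}). \done

\subsection{The time-uniform mean-field limit}

\begin{The}\label{th:main}
Fix $\mu,\theta>0$, $d_1,d_2\geq1$ and $L\geq1$. There is a constant $A$ such that, for every $\rho\in(0,1)$ and every $N$ and initial state satisfying (H),
\[
\sup_{t\geq0}E\|\bU(t)-\bu(t)\|\leq\frac{A}{(1-\rho)\sqrt N}.
\]
\end{The}

\pf We must bound the expected distance by $AK\eta$.

\textbf{Step one (A corrector).} The term $(C-c)(\cD w,\cD v)$ in (\ref{eq:diff}) has size $m|C-c|$, which is too large. We cancel it against the drift of $x$. Put
\[
\psi_k=\frac{kp_k}{1+m},\qquad z=\delta+x(\psi,0).
\]
Then $\|\psi\|\leq1$ and $\cD w+\cD v=-(1+m)\psi$. From (\ref{eq:diff}) and the first form in (\ref{eq:x}), we obtain $\cL z=\cA z+(f,-f)+r$, where
\begin{align*}
r={}&\lambda a_0x\mathbf e+(-\chi,\chi)+(C-c)(-\cD v,\cD v)\\
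&+\big[Cy-(\mu+\lambda a_0)x-(C-c)\big](\psi,0)+x\big[(\psi',0)-\cA(\psi,0)\big].
\end{align*}
By (\ref{eq:dmom}), $\|\cD v\|=\sum_{k\geq1}v_k\lesssim\gamma K$ and $\sum_kk\psi_k\lesssim K$. Hence $\|\cA(\psi,0)\|\lesssim1+CK$. The mass $p_k$ flows up at rate at most $\lambda d_1p_k$ and down at rate $ckp_k$. So $\sum_kk|p_k'|\lesssim(1+m)(1+cK)$, and $\|\psi'\|\lesssim1+cK$. With (\ref{eq:chi}), this gives
\[
\|r\|\lesssim M/N+J|y|+|x|(\gamma+J)K.
\]
Put $\xi=|x|+|y|/(1+m)$. Lemma \ref{lem:agg}(b), (\ref{eq:fg}) and (\ref{eq:scales}) now yield
\begin{equation}\label{eq:r}
E\|r\|\lesssim\gamma K\eta,\qquad|f_k|\lesssim(1+m)v_k\xi,\qquad|\xi|_2\lesssim\eta,\qquad E\|f\|\lesssim\Lambda K\eta.
\end{equation}

\textbf{Step two (The jumps).} Suppose that $1\lesssim\omega\lesssim K$. Let $\cI$ be the sum, over all transitions, of the rate times $Q$ of the jump of $z$. Each jump of $z$ is a sum of at most three pieces. As $Q$ is a nonnegative quadratic form, we may bound the pieces separately. Recall that $1/(N\eta)=\eta$.
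\begin{itemize}
\item A change of orbit $i$ has rate at most $\lambda d_1+Cq_i$. It alters one coordinate, and $Q\lesssim\eta\kappa_{q_i+1}/N$.
\item A change of status of server $i$ has rate $\mu$ if the server is busy, and rate at most $\lambda d_1+\theta d_2M$ if it is idle. Here $h^W+h^I=0$, so $Q\lesssim\eta q_i\kappa_{q_i}/(N\omega)$.
\item The corrector changes by $\pm(\psi,0)/N$ at rate $O(N(1+CM))$. By (\ref{eq:dmom}), $Q\lesssim\eta/N$.
\end{itemize}
By (\ref{eq:rmom}),
\[
\cI\lesssim\eta\Big[1+T+JM+\frac{M+(1+M)(JK+T)}\omega\Big].
\]
We have $1+M\lesssim1+m$ on $\cG_t$, and also $EJ\lesssim\gamma$, $ET\lesssim1$ and $\gamma K\gtrsim1$. Therefore
\begin{equation}\label{eq:I}
E\cI\lesssim\Lambda K\eta/\omega.
\end{equation}
If $\omega$ is a differentiable function of time, (\ref{eq:smooth}) gives
\begin{equation}\label{eq:LPsi}
\cL\Psi(z)\leq\langle\sigma,\cA z\rangle+\sum_k|\tau_kf_k|+\|r\|+\cI-\frac{\omega'}2\sum_k\eta_k\tau_k^2.
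\end{equation}

\textbf{Step three (Times $t\leq1$).} Take $\omega=1$. Since $|\tau_k|\leq2$ and $g_k\geq0$, the right side of (\ref{eq:contr}) is at most $AK\eta$. By (\ref{eq:r})--(\ref{eq:LPsi}), $(E\Psi)'\lesssim\Lambda K\eta$. Since $z(0)=0$, Lemma \ref{lem:planar}(b) gives $E\Psi\lesssim K\eta$ on $[0,1]$.

\textbf{Step four (Times $t\geq1$).} Take $\omega=\omega_0(1+m)$. By (\ref{eq:good}), the constant $\omega_0$ can be chosen so small that $\mu+g_k\geq\mu d_1\omega$ on $\cG_t$. Changing $\omega$ at time $1$ increases $\Psi$ by at most $2K\eta$. Also $-\omega'\leq\omega_0cm\lesssim1$. On $\cG_t$, (\ref{eq:contr}) and (\ref{eq:LPsi}) therefore give
\[
\cL\Psi\leq-\frac\gamma A\Psi+A\eta+\|r\|+\cI+\sum_k\Big[(A\eta_k+|f_k|)|\tau_k|-\frac\mu2\omega^2\eta_k\tau_k^2\Big].
\]
We maximize over each $\tau_k$, and use (\ref{eq:r}), (\ref{eq:dmom}) and $v_k\leq\gamma$. The last sum is at most
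\[
\sum_k\frac{(A\eta_k+|f_k|)^2}{2\mu\omega^2\eta_k}\lesssim\frac{K\eta}{\omega^2}+\frac{\xi^2}\eta\sum_k\kappa_kv_k^2\lesssim\gamma^2K\Big(\eta+\frac{\xi^2}\eta\Big).
\]
Now $\Lambda/\omega\asymp\gamma$, and the complement of $\cG_t$ is negligible. Taking expectations gives
\[
(E\Psi)'\leq\gamma\,(AK\eta-E\Psi/A).
\]
Hence $E\Psi\lesssim K\eta$ for all $t$. By (\ref{eq:lowPsi}) and $E|x|\lesssim\eta$,
\begin{equation}\label{eq:sum}
\sup_tE\|\delta^W+\delta^I\|\lesssim K\eta.
\end{equation}

\textbf{Step five (The idle coordinates).} For $a>0$ let $\phi_a(\zeta)=\max_{|s|\leq1}(s\zeta-as^2/2)$. This function is convex in $\zeta$ and nonincreasing in $a$. Its derivative is bounded by $1$ and is $(1/a)$-Lipschitz, and $|\zeta|-a/2\leq\phi_a(\zeta)\leq\zeta\phi_a'(\zeta)$. Put $\Phi=\sum_k\phi_{\eta_k}(\delta^I_k)$. By (\ref{eq:diff}),
\begin{equation}\label{eq:idle}
\cL\delta_k^I=\mu(\delta_k^W+\delta_k^I)-(\mu+g_k)\delta_k^I-f_k+C(\cD\delta^I)_k+(C-c)(\cD v)_k+\chi_k.
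\end{equation}
Convexity and $\eta_{k+1}\leq\eta_k$ give
\[
\sum_k\phi_{\eta_k}'(\delta^I_k)(\cD\delta^I)_k\leq\sum_kk\big[\phi_{\eta_{k+1}}(\delta^I_{k+1})-\phi_{\eta_k}(\delta^I_k)\big]=-\Phi\leq0.
\]
The second-order term in $\cL\Phi$ is at most $\cI$ with $\omega=1$. So the bounds of Step one, (\ref{eq:I}) and (\ref{eq:sum}) give
\[
(E\Phi)'\leq-\mu E\Phi+A\Lambda K\eta.
\]
By Lemma \ref{lem:planar}(b), $E\|\delta^I\|\leq E\Phi+K\eta\lesssim K\eta$. The theorem follows, since $\|\bU-\bu\|\leq2|x|+\|\delta^W+\delta^I\|+2\|\delta^I\|$. \done

\begin{Cor}
Assume (H), and choose $n\leq N$ distinct servers uniformly at random. At every time $t$, the joint law of their states is within total variation distance $An/((1-\rho)\sqrt N)$ of the $n$-fold product of the law with tails $\bu(t)$.
\end{Cor}

\pf We may assume $n\leq\sqrt N$. Sampling with replacement changes the joint law by at most $n^2/N\leq n\eta$. Given $\bU(t)$, the sampled states are then independent, and their joint law is within $n\|\bU(t)-\bu(t)\|$ of the product. \done

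\subsection{Arbitrary initial states}

On bounded time intervals, Condition (H) can be dropped if we use the weaker metric
\[
d(\bU,\bu)=\sum_{k\geq0}\frac{|W_k-w_k|+|V_k-v_k|}{(k+1)^2}.
\]

\begin{The}\label{th:all}
For every $\rho\in(0,1)$, every $N$ and every initial state,
\[
E\,d(\bU(t),\bu(t))\leq Ae^{At}/\sqrt N.
\]
\end{The}

\pf Put $\delta^U=\delta^W+\delta^I$ and $\Phi=\sum_{k\geq1}k^{-2}[\phi_\eta(\delta^U_k)+\phi_\eta(\delta^I_k)]$. Then $d(\bU,\bu)\lesssim\Phi+\eta+|x|$. We use (\ref{eq:idle}) together with
\[
\cL\delta^U_k=\lambda(a_{k-1}\delta^W_{k-1}-a_k\delta_k^W)+C(\cD\delta^U)_k-(C-c)kp_k,
\]
where $\delta^W_0$ stands for $x$.

The terms with $g_k$ contribute nonpositively to $\cL\Phi$. By convexity, the terms with $\cD\delta^U$ and $\cD\delta^I$ contribute at most $2C\Phi$, because $\frac1{k-1}-\frac1k\leq\frac2{k^2}$ for $k\geq2$. We have $|f_k|\lesssim\Lambda(|x|+|y|)$ and $\sum_kk^{-2}\chi_k\lesssim1/N$. All other first-order terms contribute $O(d(\bU,\bu))$. The coordinates at level $k$ make jumps of size $O(1/N)$ at rate $O(N[1+CM+k(U_k-U_{k+1})])$. Hence
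\[
\cL\Phi\lesssim\Phi+\Lambda(|x|+|y|)+\eta(1+CM).
\]
The drift of $B$ shows that $E\int_0^tCM\,ds\leq1+\mu t$. Lemmas \ref{lem:planar}(b) and \ref{lem:agg}(a) and Gronwall's inequality finish the proof. \done

The metric $d$ induces the product topology, as does the metric of \cite{LWLW}. A continuous function $f$ on the compact set of all tail vectors is uniformly continuous for $d$. So $Ef(\bU(t))-f(\bu(t))\to0$, uniformly over all initial states and over bounded time intervals. This is the conclusion of \cite[Theorem 4]{LWLW} for the corrected equations.

\section{The Fixed Point and the Heavy-Traffic Threshold}

In this section we identify the fixed point and determine how well it approximates the stationary system.

\begin{The}\label{th:fp}
The system (\ref{eq:ode}) has a unique fixed point $\pi=(\pi_{W,k},\pi_{I,k})_{k\geq0}$ in $\Omega$. Every solution satisfies
\[
\|\bu(t)-\pi\|\leq AK_0^4e^{-t/(AK_0^2)},\qquad K_0=m(0)+(1-\rho)^{-1}.
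\]
With $\pi_k=\pi_{W,k}+\pi_{I,k}$ and $c^*=\theta(1-\rho^{d_2})$, we have
\[
\pi_{W,0}=\rho,\qquad m^*=\sum_{k\geq1}\pi_k=\frac{\lambda\rho^{d_1}}{\theta(1-\rho^{d_2})},\qquad\pi_k\leq\frac{\lambda}{c^*k}\,\pi_{k-1}^{d_1}\quad(k\geq1).
\]
\end{The}

\pf Compare $\bu$ with a time shift of itself. By Lemma \ref{lem:planar}, $|x|+|y|\lesssim K_0e^{-t/(AK_0^2)}$, and $C\gtrsim1/K_0$ for $t\geq1/2$. Inequality (\ref{eq:stab}) then gives
\[
\sup_{h\geq0}\|\bu(t+h)-\bu(t)\|\lesssim K_0^4e^{-t/(AK_0^2)}.
\]
So $\bu(t)$ converges in $\ell^1$ at this rate. Each coordinate of the drift is continuous on $\ell^1$, so the limit $\pi$ is a zero of the drift. The only equilibrium of (\ref{eq:planar}) is $(\rho,m^*)$. Summing $F^W_l(\pi)+F^I_l(\pi)=0$ over $l\geq k$ gives
\[
\lambda\pi_{W,k-1}^{d_1}=c^*\sum_{l\geq k}l(\pi_l-\pi_{l+1})\geq c^*k\pi_k.
\]
This proves the tail bound, and hence $\pi\in\Omega$. Two fixed points have $x=y=0$, so they coincide by (\ref{eq:stab}). \done

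Let $\bU(\infty)$ have the stationary law of the $N$-server system.

\begin{The}\label{th:sharp}
Fix $\mu,\theta>0$ and $d_1,d_2\geq1$. There is a constant $A$ with the following properties.

(a) If $\rho\in(0,1)$ and $N\geq(1-\rho)^{-2}$, then $E\|\bU(\infty)-\pi\|\leq A/((1-\rho)\sqrt N)$.

(b) If $\rho\in[1/2,1)$ and $N\geq1$, then $E\|\bU(\infty)-\pi\|\geq1/(A(1-\rho)\sqrt N)$. The same lower bound holds for $\sup_tE\|\bU(t)-\bu(t)\|$, from every initial state.

Consequently, for any sequence of loads $\rho_N\in(0,1)$, we have $E\|\bU(\infty)-\pi\|\to0$ as $N\to\infty$ if and only if $N(1-\rho_N)^2\to\infty$.
\end{The}

\pf Lemma \ref{lem:stable} gives convergence to the stationary law and uniform integrability. With Theorem \ref{th:fp}, this shows that $E\|\bU(t)-\bu(t)\|\to E\|\bU(\infty)-\pi\|$ from every initial state. Part (a) follows from Theorem \ref{th:main} with the empty initial state. It remains to prove the stationary bound in (b), since the last assertion follows from (a) and (b).

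We work in equilibrium, with $\bu=\pi$. Put $S=x+y$ and $D=E|S|$. Since $D\leq E\|\bU(\infty)-\pi\|$, it suffices to show that $D\gtrsim\eta/\eps$.

\textbf{Step one (Balance identities).} The variable $S$ rises by $1/N$ at rate $N\lambda$ and falls by $1/N$ at rate $N\mu B$. So, for every $g$ of polynomial growth, $E[Bg(S)]=\rho Eg(S+1/N)$. Equivalently,
\begin{equation}\label{eq:bal}
E[xg(S)]=\rho E[g(S+1/N)-g(S)].
\end{equation}
The choices $g=1$ and $g(S)=S$ give $EJ=\eps$ and $E[xS]=\rho/N$. Indicator functions give $P(S=s+1/N)\geq\rho P(S=s)$. Hence every atom of $S$ has mass at most $\eps\leq1/2$, and so $D\geq1/(4N)$.

From $E\cL M=0$ we get $E[CM]\leq\lambda$. From $E\cL x^2=0$, the second form in (\ref{eq:x}) and $y=S-x$, we get
\begin{equation}\label{eq:x2}
\mu Ex^2\leq c^*E[xS]+A/N\lesssim\eta^2.
\end{equation}

Fix a smooth function $g_0$ supported in $[-1,1]$ with $g_0'(0)=1$. Put $g(S)=g_0(S/h)$, where $h=A_2D$. We have $g_0'(s)\geq1-A|s|$ and $1/N\leq4D$. So, for a large enough constant $A_2$, (\ref{eq:bal}) gives
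\begin{equation}\label{eq:low}
E[xg(S)]\geq\frac1{4Nh}.
\end{equation}
The left side is $O(\eta)$ by (\ref{eq:x2}), so $h\gtrsim\eta$. This proves the claim when $\eps$ is at least any fixed positive constant.

\textbf{Step two (Small $\eps$).} Let
\[
H(B)=\int_\rho^B\frac{ds}{1+s+\cdots+s^{d_2-1}}.
\]
Then $|H|\leq|x|$ and $H'(B)C=\theta J$. The function $H'(B)[\lambda(1-B^{d_1})-\mu B]$ is Lipschitz, and it equals $-\theta\eps m^*$ at $B=\rho$. Therefore
\begin{align*}
\cL H&=\theta(JM-\eps m^*)+O\big(|x|+(1+CM)/N\big)\\
&=\theta JS-\theta m^*x+O\big(|x|+(1+CM)/N\big).
\end{align*}
Only arrivals and service completions change $S$. Hence
\[
|\cL g|\lesssim\frac{|x|}h+\frac1{Nh^2},\qquad|\cL(gH)-g\cL H-H\cL g|\lesssim\frac1{Nh}.
\]
By (\ref{eq:x2}) and $h\gtrsim\eta$, we have $E|H\cL g|\lesssim1/(Nh)$. Also $E|JSg|\lesssim hEJ=\eps h$. The identity $E\cL(gH)=0$ and (\ref{eq:low}) now give
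\[
\frac{m^*}{Nh}\lesssim\eps h+\eta+\frac1{Nh}.
\]
For $\rho\geq1/2$ we have $m^*\gtrsim1/\eps$. So the last term can be absorbed into the left side when $\eps$ is small. With $R=\eps h/\eta$, the inequality becomes $1/R\lesssim R+1$. Thus $R\gtrsim1$, that is, $D\gtrsim\eta/\eps$. \done

\section{Concluding remarks}

The argument has three parts. The busy fraction and the mean orbit size are controlled through their own planar system. A smoothed $\ell^1$ norm and a corrector transfer this control to the whole fraction vector. Stationary balance identities then show that, for $\rho\geq1/2$ and under (H), the resulting bound has the right order in both $N$ and $1-\rho$.

Some questions remain. The lower bound comes from fluctuations of the total number of customers, so a weaker metric, such as total variation for a single server, may have a different threshold. We have not determined the exact order of the error when $N<(1-\rho)^{-2}$. Finally, the planar reduction uses the fact that a retrial customer samples all its servers uniformly. The variant in which it always probes its own server needs a different argument.

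\end{document}
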